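\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\oK}{\overline{K}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\omu}{\overline{\mu}}

\begin{document}

\title[Transient relative conditioning]{Transient relative conditioning of linear ordinary differential equations: errors along the solution and errors in the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $y'=Ay$, $y(0)=y_0\neq0$, on an interval $[0,T]$ with $T\|A\|\geq 1$. The complex matrix $A$ and the norm are arbitrary. Let $\KK$ be the largest factor by which a relative error committed at one time of the interval is magnified at a later one. Let $\onu$ be the largest value on the interval of the first-order relative condition number of $A\mapsto\e^{tA}y_0$. We prove that
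\[
\onu/(T\|A\|)\leq \KK\leq 6400\,T\|A\|\,\onu^{\,3}
\]
in every dimension, and we give a second version in which powers of the dimension replace $T\|A\|$. Thus a solution that is well conditioned with respect to its data throughout the interval is also insensitive to the local errors of numerical integration. Similarly, the hump ratio of $\e^{tA}$ is bounded by a constant times $T\|A\|$ times the square of the largest value of Van Loan's condition number on the interval. The exponents $3$ and $2$ are optimal, and both results fail if the largest value is replaced by the final one. We also bound $\KK$ from above and below in terms of the dimension, the pseudospectra of $A$ and the condition number of $y_0\mapsto\e^{TA}y_0$.
\end{abstract}

\maketitle

\section{Introduction}

The solution $y(t)=\e^{tA}y_0$ of the Ordinary Differential Equation (ODE)
\begin{equation}\label{ode}
\left\{\begin{array}{l}
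y'(t)=Ay(t),\quad t\in[0,T],\\
y(0)=y_0,
\end{array}\right.
\end{equation}
with $A\in\C^{n\times n}$ and $y_0\in\C^n\setminus\{0\}$, is exposed to two kinds of error. Errors in the data are committed once, and their effect is described by the conditioning of the problems
\begin{equation}\label{problems}
y_0\mapsto \e^{tA}y_0,\qquad A\mapsto\e^{tA}y_0,\qquad A\mapsto \e^{tA}.
\end{equation}
Truncation and rounding errors are instead committed along the solution, at any time and in any direction. We measure all errors in the \emph{relative} sense, and we ask whether errors of the second kind can be strongly magnified when errors of the first kind cannot.

For the third problem in (\ref{problems}), this is an old question about the \emph{hump}. Van Loan \cite{VL} introduced the condition number of this problem, and upper bounds for it are given in \cite{VL,Ka}. Errors committed on the way are governed by the ratios $\|\e^{sA}\|\|\e^{(t-s)A}\|/\|\e^{tA}\|$. It is immediate that these ratios bound the condition number. Moler and Van Loan \cite{MVL} raise the issue of whether the loss of accuracy caused by a hump reflects a sensitivity of the problem itself. The difficulty of characterizing the ill-conditioned exponentials, and of relating them to the hump, is also pointed out in \cite[Section 9.3]{GVL}.

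The first two problems in (\ref{problems}) were analyzed for normal $A$ in \cite{Ma18,FM}. The rounding errors of a method for computing $\e^{tA}y_0$ are compared with the conditioning in \cite{AH}. For general $A$, Maset \cite{Ma} determined the long-time conditioning of the first problem. That paper leaves the transient behavior open, observing that it requires lower bounds for $\|y(t)\|$, which pseudospectra do not supply. It also records as unknown the order of growth in $t$ of Van Loan's condition number.

More is known for absolute errors. Their transient growth is described by the Kreiss matrix theorem \cite{Sp,TE} and by Lyapunov bounds (see \cite{LZ} for recent sharp results), and the accumulation of local errors is studied in \cite{Vi}. The closest result in spirit to ours is that of Hinrichsen and Pritchard \cite{HP}: in the Euclidean norm, time-dependent perturbations of $A$ cannot destroy asymptotic stability unless constant complex perturbations of the same size can. That result does not concern relative errors, finite intervals or individual solutions.

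Here we answer the question for every $A$, every $y_0$ and every norm, with the conditioning of the data measured over the whole interval $[0,T]$.

\subsection{The condition numbers}

Fix a norm on $\C^n$, and use the induced norms for matrices and functionals. The derivative of $A\mapsto\e^{tA}$ in the direction $E$ is
\begin{equation}\label{D}
D_t(E)=\int_0^t\e^{(t-s)A}E\e^{sA}\,ds.
\end{equation}
The relative condition numbers of the three problems (\ref{problems}) are, in order,
\begin{gather*}
K(t,y_0):=\frac{\|\e^{tA}\|\|y_0\|}{\|y(t)\|},\\
\nu(t,y_0):=\|A\|\max_{\|E\|=1}\frac{\|D_t(E)y_0\|}{\|y(t)\|},\qquad
\nu(t):=\|A\|\max_{\|E\|=1}\frac{\|D_t(E)\|}{\|\e^{tA}\|}.
\end{gather*}
The first is the pointwise condition number of \cite{Ma} and the last is that of \cite{VL}. For $t>0$, we also use
\[
\mu(t,y_0):=\frac{\nu(t,y_0)}{t\|A\|}\quad\text{and}\quad \mu(t):=\frac{\nu(t)}{t\|A\|}.
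\]
Both are at least $1$, as the choice $E=I$ shows. A bar denotes the supremum over $0<t\leq T$: for example, $\onu(T,y_0):=\sup_{0<t\leq T}\nu(t,y_0)$.

Errors committed along the solution are described by:
\begin{itemize}
\item the \emph{trajectory condition number}
\[
\KK(T,y_0):=\max_{0\leq s\leq t\leq T}K(t-s,y(s))=\max_{0\leq s\leq t\leq T}\frac{\|\e^{(t-s)A}\|\|y(s)\|}{\|y(t)\|},
\]
which is exactly the worst magnification of a relative error between two times of $[0,T]$;
\item the \emph{hump ratio}
\[
H(T):=\max_{0\leq s\leq t\leq T}\frac{\|\e^{(t-s)A}\|\|\e^{sA}\|}{\|\e^{tA}\|},
\]
which is its counterpart for the matrix $\e^{tA}$.
\end{itemize}
Both are at most $\e^{2T\|A\|}$. Hence only the case $T\|A\|\geq1$ is of interest.

The definitions and (\ref{D}) give
\begin{equation}\label{easy}
\oK(T,y_0)\leq\KK(T,y_0),\qquad \omu(T,y_0)\leq\KK(T,y_0),\qquad \omu(T)\leq H(T).
\end{equation}
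Our main results, Theorems \ref{main} and \ref{hump}, are converses of (\ref{easy}). In particular, for $T\|A\|\geq1$,
\[
\KK(T,y_0)\leq 6400\,T\|A\|\,\onu(T,y_0)^3\quad\text{and}\quad H(T)\leq 2116\,T\|A\|\,\onu(T)^2.
\]
The obstacle to such converses is cancellation in the integral (\ref{D}). At a single time, the cancellation can be exponentially strong in $n$ (Theorem \ref{single}). We show that it cannot hide a hump at all times of the interval.

\subsection{Plan of the paper}

Section \ref{peaks} contains the basic estimates for the peak of a solution. Section \ref{traj} applies them to $\KK(T,y_0)$ and to numerical integration. Section \ref{matrix} deals with the hump ratio, with pseudospectra and with the order of growth of $\nu(t)$. Section \ref{sharp} shows that the exponents are optimal and that the whole interval is needed. Section \ref{concl} summarizes the results. Three auxiliary lemmas are proved in two appendices.

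\section{The peak of a solution}\label{peaks}

Throughout this section, $B\in\C^{n\times n}$, $\|x_0\|=1$, $x(t):=\e^{tB}x_0$, and $D^B_t$ is (\ref{D}) for the matrix $B$. We are given $\tau>0$, a number $Y$ and non-negative functions $m$ and $c$ on $[0,\tau]$ such that:
\begin{itemize}
\item[A)] $\|x(t)\|\leq m(t)\leq Y$ on $[0,\tau]$, $m(\tau)\leq1$, and $\|x(s_0)\|=Y$ for some $s_0\in[0,\tau]$;
\item[B)] $\|D^B_t(E)x_0\|\leq c(t)m(t)\|E\|$ for all $E\in\C^{n\times n}$ and $t\in[0,\tau]$.
\end{itemize}
We want to bound the peak $Y$ in terms of $c$. Choose a linear functional $\xi$ with $\|\xi\|=1$ and $\xi(x(s_0))=Y$, and set
\[
f(t):=\xi(x(t))\ \text{ for }t\in[0,\tau],\qquad f(t):=0\ \text{ otherwise}.
\]
The Fourier transform of $g\in L^1(\R)$ is $\widehat g(\omega):=\int\e^{-\ii\omega t}g(t)\,dt$.

\subsection{The self-convolution}

The convolution $f*f$ is quadratic in $f$, but the next proposition bounds it linearly in $Y$. The bound holds on the whole support $[0,2\tau]$, although B) is known only on $[0,\tau]$.

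\begin{proposition}\label{fold}
For $t\in[0,\tau]$, we have
\[
|(f*f)(t)|\leq c(t)Y\quad\text{and}\quad |(f*f)(\tau+t)|\leq (c(\tau)+c(t))Y.
\]
\end{proposition}

\begin{proof}
For $t\in[0,\tau]$, let
\[
G(t):=\int_0^tf(s)\e^{(t-s)B}\,ds.
\]
Given $v\in\C^n$, the matrix $E_v$ defined by $E_vw=\xi(w)v$ has norm $\|v\|$, and $G(t)v=D_t^B(E_v)x_0$. By B), $\|G(t)\|\leq c(t)m(t)$. The first bound follows from $(f*f)(t)=\xi(G(t)x_0)$. Moreover,
\[
(f*f)(\tau+t)=\int_t^\tau f(s)\,\xi(x(\tau+t-s))\,ds=\xi\bigl(G(\tau)x(t)-G(t)x(\tau)\bigr).
\]
The modulus of the right-hand side is at most $(c(\tau)+c(t))m(\tau)m(t)$, and A) gives the second bound.
\end{proof}

It remains to show that $f*f$ cannot be small everywhere when $f$ has a high peak. As in the convolution theorem of Titchmarsh \cite{Ti}, the reason is that the transform of $f*f$ is the square of the transform of $f$. We use this in two ways.

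\subsection{A bound independent of the dimension}

\begin{proposition}\label{peaknorm}
If $c$ is constant and $\|B\|\leq b$, with $b>0$, then
\[
Y\leq\max\{2,\ 16.2\,\tau^{1/2}b^{3/2}c\}.
\]
\end{proposition}

\begin{proof}
Suppose $Y>2$. On $[0,\tau]$ we have $\|x'(t)\|\leq bY$, while $\|x(0)\|$ and $\|x(\tau)\|$ are smaller than $Y/2$. Hence the interval $U$ with center $s_0$ and length $1/b$ lies in $[0,\tau]$. On it, $\mathrm{Re}\,f(t)\geq Y(1-b|t-s_0|)$, so that $|\int_Uf|\geq 3Y/(4b)$.

The indicator function $1_U$ satisfies $|\widehat{1_U}(\omega)|\leq\min\{1/b,2/|\omega|\}$. Thus
\[
\frac1{2\pi}\int|\widehat{1_U}|^{4/3}\,d\omega\leq\frac8\pi\, b^{-1/3}.
\]
By Plancherel's theorem and Proposition \ref{fold},
\[
\frac1{2\pi}\int|\widehat f|^4\,d\omega=\int|f*f|^2\,dt\leq5\tau c^2Y^2.
\]
Parseval's identity and H\"older's inequality now give
\[
\frac{9Y^2}{16b^2}\leq\Bigl|\int_Uf\Bigr|^2\leq\sqrt{5\tau}\,cY\Bigl(\frac8\pi\Bigr)^{3/2}b^{-1/2}.
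\]
The claim follows, since $\frac{16}{9}\sqrt5\,(8/\pi)^{3/2}<16.2$.
\end{proof}

\subsection{A bound independent of the norm of the matrix}

\begin{proposition}\label{peakdim}
Suppose that $c(t)=\mu t$ for a constant $\mu\geq1$.
\begin{itemize}
\item[a)] If $s_0\leq\tau/2$, then $Y\leq\e^2n^2\mu$.
\item[b)] If the eigenvalues of $B$ have real part at most $\beta/\tau$, with $\beta\geq0$, then $Y\leq C_0n^5(1+\beta)\mu$, where $C_0$ is an absolute constant.
\end{itemize}
\end{proposition}

\begin{proof}
By Proposition \ref{fold}, $|(f*f)(t)|\leq\mu Yt$ on $[0,2\tau]$.

Let $0<s\leq\tau/2$ and $g(t):=\e^{-t/s}f(t)$. Then
\[
|\widehat g(\omega)|^2\leq\int|g*g|\,dt\leq\mu Y\int_0^\infty t\e^{-t/s}\,dt=\mu Ys^2.
\]
Lemma \ref{trace} of Appendix \ref{appA}, with $\delta=s$, gives
\begin{equation}\label{firsthalf}
|f(s)|\leq\e n\sqrt{\mu Y}.
\end{equation}
Point a) follows by taking $s=s_0$ (if $s_0=0$, then $Y=1$).

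Now let $\tau/2<s<\tau$, $\delta:=\tau-s$ and $g(t):=\e^{(t-\tau)/\delta}f(t)$. Then
\[
|\widehat g(\omega)|^2\leq2\mu Y\tau\int_0^{2\tau}\e^{(t-2\tau)/\delta}\,dt\leq2\mu Y\tau\delta.
\]
By Lemma \ref{trace} again, together with (\ref{firsthalf}),
\begin{equation}\label{all}
|f(s)|\leq\e n\sqrt{\frac{2\mu Y\tau}{\tau-s}},\qquad 0<s<\tau.
\end{equation}

For b), we can assume $s_0>\tau/2$. Apply Lemma \ref{recurrence} of Appendix \ref{appA} with $F=B-(\beta/\tau)I$ and $h=\tau/(2J(1+\beta))$, where $J$ is the integer defined there. Applying the resulting identity to $x(s_0)$ gives
\[
Y=\sum_{l=1}^Ja_l\,\e^{lh\beta/\tau}f(s_0-lh).
\]
Here $0<s_0-lh\leq\tau-lh$ and $\e^{lh\beta/\tau}\leq\e^{1/2}$. By (\ref{all}) and the Cauchy--Schwarz inequality,
\[
Y\leq\e^{3/2}n\sqrt{\frac{2\mu Y\tau}{h}}\sum_{l=1}^J\frac{|a_l|}{\sqrt l}\leq\e^{7/2}n\sqrt{4\mu YJ(1+\beta)(1+\log J)}.
\]
Since $J(1+\log J)=O(n^3)$, point b) follows.
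\end{proof}

\section{The trajectory condition number $\KK(T,y_0)$}\label{traj}

\subsection{Logarithmic convexity}

For normal $A$ and the Euclidean norm, $\log\|y(t)\|$ is convex. Convexity of this type is the classical source of lower bounds for solutions \cite{AN}. The next theorem shows that, for every $A$, the corresponding inequality on $[0,t]$ holds up to a factor controlled by the conditioning.

\begin{theorem}\label{convex}
Let $T\|A\|\geq1$. For $0\leq s\leq t\leq T$, $t>0$, we have
\begin{equation}\label{threelines}
\|y(s)\|\leq\Gamma\,\|y_0\|^{1-s/t}\|y(t)\|^{s/t},
\end{equation}
where
\[
\Gamma:=\min\Bigl\{46\sqrt{T\|A\|}\;\onu(T,y_0),\ \ C_0n^5\bigl(1+\log\oK(T,y_0)\bigr)\,\omu(T,y_0)\Bigr\}.
\]
\end{theorem}

\begin{proof}
We can assume $\|y_0\|=1$. Define $\gamma\in\R$ by $\e^{\gamma t}=\|y(t)\|$, so that $|\gamma|\leq\|A\|$. In Section \ref{peaks}, take
\[
\tau=t,\quad B=A-\gamma I,\quad x_0=y_0,\quad m(s)=\|x(s)\|,\quad Y=\max_{0\leq s\leq t}\|x(s)\|.
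\]
Then A) holds, and we have to prove $Y\leq\Gamma$. Since $D^B_s=\e^{-\gamma s}D_s$, condition B) holds both with $c(s)=\onu(T,y_0)/\|A\|$ and with $c(s)=\omu(T,y_0)s$.

For the first choice, use Proposition \ref{peaknorm} with $b=2\|A\|$. This gives the first bound, because $16.2\cdot2^{3/2}<46$ and $\onu(T,y_0)\geq T\|A\|\geq1$.

For the second choice, the spectral radius of $\e^{tB}$ is at most $\|\e^{tB}\|=K(t,y_0)$. Hence Proposition \ref{peakdim} b) applies with $\beta=\log\oK(T,y_0)$.
\end{proof}

\subsection{Is $\KK(T,y_0)$ controlled by the conditioning of the data?}

The answer is yes.

\begin{theorem}\label{main}
Let $T\|A\|\geq1$. For every norm and every $y_0\neq0$, we have
\begin{equation}\label{main1}
\frac{\onu(T,y_0)}{T\|A\|}\leq\KK(T,y_0)\leq6400\,T\|A\|\,\onu(T,y_0)^3.
\end{equation}
Moreover, with $\chi:=\max\{\oK(T,y_0),\omu(T,y_0)\}$, we have
\begin{equation}\label{main2}
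\chi\leq\KK(T,y_0)\leq C_0^2\,n^{10}(1+\log\chi)^2\chi^3.
\end{equation}
\end{theorem}

\begin{proof}
The lower bounds follow from (\ref{easy}). For $0\leq s\leq t\leq T$, $t>0$, apply (\ref{threelines}) at the times $s$ and $t-s$:
\[
K(t-s,y(s))=K(t-s,y_0)\,\frac{\|y(t-s)\|\|y(s)\|}{\|y_0\|\|y(t)\|}\leq\oK(T,y_0)\,\Gamma^2.
\]
This proves (\ref{main2}). Since $3\cdot46^2<6400$, it also proves (\ref{main1}) once we know that $\oK(T,y_0)\leq3\onu(T,y_0)$.

Differentiating $\e^{(t-s)A}X\e^{sA}$ with respect to $s$ shows that
\begin{equation}\label{comm}
D_t(AX-XA)=\e^{tA}X-X\e^{tA}.
\end{equation}
Assume $\|y_0\|=1$. Given a unit vector $z$, take a rank-one matrix $X$ with $\|X\|=1$ and $Xy_0=z$. Applying (\ref{comm}) to $y_0$ gives $\|\e^{tA}z\|\leq(1+2\nu(t,y_0))\|y(t)\|$. Therefore $K(t,y_0)\leq1+2\nu(t,y_0)\leq3\onu(T,y_0)$.
\end{proof}

\begin{remark}
The two bounds serve different purposes.
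\begin{itemize}
\item[1.] The bound (\ref{main1}) does not involve $n$, the eigenvalues or the eigenvectors. Its only input, besides $T\|A\|$, is the first-order response of one solution to constant perturbations of $A$.
\item[2.] The bound (\ref{main2}) does not involve $\|A\|$, which cancels in the definition of $\mu(t,y_0)$. It is the appropriate one for stiff ODEs.
\end{itemize}
\end{remark}

\subsection{Numerical integration}

Let $0=t_0<t_1<\cdots<t_k\leq T$ and let $\widetilde y_j$ be an approximation of $y(t_j)$. Put $z_0:=y_0$ and $z_j:=\e^{(t_j-t_{j-1})A}\widetilde y_{j-1}$ for $j\geq1$. Then $\widetilde y_j-z_j$ is the local error, whether it comes from truncation or from rounding.

\begin{corollary}\label{steps}
Let $T\|A\|\geq1$. If $\|\widetilde y_j-z_j\|\leq\eta_j\|z_j\|$ for all $j$, and $\eta:=\sum_j\eta_j$, then
\[
\max_j\frac{\|\widetilde y_j-y(t_j)\|}{\|y(t_j)\|}\leq\exp\bigl(6400\,\eta\,T\|A\|\,\onu(T,y_0)^3\bigr)-1.
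\]
\end{corollary}

\begin{proof}
Let $d_j:=\widetilde y_j-z_j$, $\KK:=\KK(T,y_0)$ and $\sigma_j:=\KK\sum_{l\leq j}\|d_l\|/\|y(t_l)\|$, with $\sigma_{-1}=0$. We have
\[
\widetilde y_j-y(t_j)=\sum_{l\leq j}\e^{(t_j-t_l)A}d_l,
\]
so the relative error at $t_j$ is at most $\sigma_j$. Omitting the term $l=j$ gives $\|z_j\|\leq(1+\sigma_{j-1})\|y(t_j)\|$. Hence $1+\sigma_j\leq(1+\sigma_{j-1})(1+\eta_j\KK)$, and then $\sigma_j\leq\e^{\eta\KK}-1$. Now use (\ref{main1}).
\end{proof}

In terms of digits, and for small $\eta$, the propagation of local errors costs at most three times the digits lost to the conditioning on $[0,T]$, plus $\log_{10}(T\|A\|)+O(1)$ digits.

\section{The matrix exponential}\label{matrix}

In this section, $N(t):=\|\e^{tA}\|$ and $r_1$ is the spectral abscissa of $A$.

\subsection{Does a hump imply ill-conditioning?}

It does, at some time of the interval.

\begin{theorem}\label{hump}
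Let $T\|A\|\geq1$. For every norm, we have
\[
\omu(T)\leq H(T)\leq\min\bigl\{2116\,T\|A\|\,\onu(T)^2,\ \ \e^4n^4\,\omu(T)^2\bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound is in (\ref{easy}). Fix $0<t\leq T$, define $\gamma$ by $\e^{\gamma t}=N(t)$, and let $B:=A-\gamma I$. Then $\|B\|\leq2\|A\|$. On $[0,t]$, let $m(s):=\|\e^{sB}\|$, and let $Y=m(s_0)$ be the maximum of $m$. Since
\[
\frac{N(s)N(t-s)}{N(t)}=m(s)m(t-s)\leq Y^2,
\]
it suffices to bound $Y$. Take a unit vector $x_0$ with $\|\e^{s_0B}x_0\|=Y$.

Conditions A) and B) hold with $\tau=t$ and $c=\onu(T)/\|A\|$. As in the proof of Theorem \ref{convex}, Proposition \ref{peaknorm} gives $Y\leq46\sqrt{T\|A\|}\,\onu(T)$.

For the other bound, extend $m$ to $[0,2t]$ by $m(t+s):=m(s)$. This is consistent, because $m(0)=m(t)=1$. For $0\leq s\leq t$, we have $\|\e^{(t+s)B}\|\leq m(s)$ and
\[
\|D^B_{t+s}(E)\|=\|D^B_s(E)\e^{tB}+\e^{sB}D^B_t(E)\|\leq\omu(T)(s+t)m(s)\|E\|.
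\]
Thus A) and B) hold with $\tau=2t$ and $c(s)=\omu(T)s$. Since $s_0\leq\tau/2$, Proposition \ref{peakdim} a) gives $Y\leq\e^2n^2\omu(T)$.
\end{proof}

\subsection{Do pseudospectra control the relative conditioning?}

For $\gamma>r_1$, let
\[
\kappa(\gamma):=\sup_{\mathrm{Re}\,z>\gamma}(\mathrm{Re}\,z-\gamma)\|(zI-A)^{-1}\|
\]
be the Kreiss constant of $A-\gamma I$, and define
\[
\Pi(t):=\inf_{\gamma>r_1}\e^{\gamma t}\kappa(\gamma)\quad\text{and}\quad\Psi(T):=\frac{\Pi(T)^2}{\Pi(2T)}.
\]
These quantities depend only on the pseudospectra of $A$. For normal $A$ and the Euclidean norm, $\Psi(T)=1$. Pseudospectra carry no information about $y_0$, but the next theorem shows that the single number $K(T,y_0)$ makes up for this.

\begin{theorem}\label{kreiss}
For every $T>0$, every norm and every $y_0\neq0$, we have
\begin{equation}\label{kr1}
\Bigl(\frac{\Psi(T/2)}{\e n}\Bigr)^{1/2}\leq H(T)\leq(\e n)^4\Psi(T)^2
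\end{equation}
and
\begin{equation}\label{kr2}
\max\Bigl\{\Bigl(\frac{\Psi(T/2)}{\e n}\Bigr)^{1/4},\,K(T,y_0)\Bigr\}\leq\KK(T,y_0)\leq(\e n)^6\Psi(T)^3K(T,y_0).
\end{equation}
\end{theorem}

\begin{proof}
Let $M(\gamma):=\sup_{s\geq0}\e^{-\gamma s}N(s)$. The Kreiss matrix theorem \cite{Sp,TE} states that
\[
\kappa(\gamma)\leq M(\gamma)\leq\e n\,\kappa(\gamma).
\]
This holds in any norm. The first inequality follows from the Laplace transform. The second follows from Lemma \ref{trace} with $\delta=s$ and $g(t)=\e^{-(\gamma+1/s)t}\xi(\e^{tA}x_0)1_{t\geq0}$, for unit $\xi$ and $x_0$.

Let $N^*(t):=\inf_{\gamma>r_1}\e^{\gamma t}M(\gamma)$. Then $\log N^*$ is concave, $N\leq N^*$ and $\Pi\leq N^*\leq\e n\Pi$. Moreover, any bound $N(s)\leq M\e^{\gamma s}$ valid for all $s\geq0$ is also valid for $N^*$ (if $\gamma=r_1$, pass to the limit from the right).

\emph{Upper bounds.} Define $\gamma$ and $G$ by
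\[
\e^{\gamma T}=\frac{N^*(2T)}{N^*(T)},\qquad G:=\frac{N^*(T)^2}{N^*(2T)}\leq(\e n)^2\Psi(T).
\]
We claim that
\begin{equation}\label{twosided}
\e^{\gamma t}\leq N(t)\leq G\e^{\gamma t},\qquad 0\leq t\leq T.
\end{equation}
The second inequality follows from the concavity of $\log N^*$. For the first, fix $0<t\leq T$ and write $N(t)=\e^{\gamma_tt}$. The function $\e^{-\gamma_ts}N(s)$ does not increase when $s$ is replaced by $s+t$. Hence it attains its maximum over $[0,\infty)$ at a point of $[0,t]$. The log-concave function $\e^{-\gamma_ts}N^*(s)$ attains the same maximum at the same point, so it is non-increasing on $[T,2T]$. This means that $\gamma\leq\gamma_t$, and (\ref{twosided}) is proved.

By (\ref{twosided}), $H(T)\leq G^2$. Assume $\|y_0\|=1$. Since $\|y(T)\|\leq N(T-t)\|y(t)\|$, we also get
\[
K(t-s,y(s))\leq\frac{N(t-s)N(s)N(T-t)}{\|y(T)\|}\leq\frac{G^3\e^{\gamma T}}{\|y(T)\|}\leq G^3K(T,y_0).
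\]

\emph{Lower bounds.} All the quantities in the statement are invariant under real shifts of $A$, so we can assume $N(T)=1$. Then $N$ attains its maximum $Y$ over $[0,\infty)$ at some $s_0\leq T$. If $s_0\leq T/2$, then $Y^2\leq H(T)N(2s_0)\leq H(T)Y$. Otherwise,
\[
Y^2\leq N(2s_0-T)N(T-s_0)N(s_0)\leq YH(T).
\]
In both cases, $\Pi(T/2)\leq N^*(T/2)\leq Y\leq H(T)$. Since $\Pi(T)\geq1/(\e n)$, this proves the lower bound in (\ref{kr1}). Finally,
\[
\frac{N(s)N(t-s)}{N(t)}\leq\frac{N(s)N(t-s)}{\|y(t)\|}=K(s,y_0)K(t-s,y(s))
\]
shows that $H(T)\leq\KK(T,y_0)^2$. With (\ref{easy}), this gives the lower bound in (\ref{kr2}).
\end{proof}

\begin{remark}
From $\|y(T)\|\leq N(T-t)\|y(t)\|$ and (\ref{kr1}), we obtain
\[
\oK(T,y_0)\leq H(T)K(T,y_0)\leq(\e n)^4\Psi(T)^2K(T,y_0).
\]
Thus pseudospectra bound the transient overshoot of $K(t,y_0)$ over its final value, uniformly in $y_0$. For large $T$, that final value is described in \cite{Ma}.
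\end{remark}

\subsection{The order of growth of $\nu(t)$}

For a fixed matrix, the order of growth follows from a direct computation. We use the notation of \cite{Ma}. Let $L+1$ be the largest ascent of a rightmost eigenvalue. Let $\lambda_i=r_1+\ii\omega_i$ range over the rightmost eigenvalues with this ascent, let $P_{i0}$ be their spectral projections, and let $P_{iL}:=(A-\lambda_iI)^LP_{i0}\neq0$. Set
\[
Q(t):=\sum_i\e^{\ii\omega_it}P_{iL}\quad\text{and}\quad\mathcal Q_t(E):=\sum_i\e^{\ii\omega_it}P_{iL}EP_{iL}.
\]

\begin{proposition}\label{order}
For $A\neq0$, we have
\[
\nu(t)\sim\frac{L!}{(2L+1)!}\,\|A\|\,t^{L+1}\,\frac{\max_{\|E\|=1}\|\mathcal Q_t(E)\|}{\|Q(t)\|},\qquad t\to+\infty,
\]
and the last fraction stays between two positive constants.
\end{proposition}

\begin{proof}
The Laplace transforms of $\e^{tA}$ and $D_t(E)$ are $(zI-A)^{-1}$ and $(zI-A)^{-1}E(zI-A)^{-1}$. Their partial fraction expansions give
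\[
\e^{tA}=\frac{\e^{r_1t}t^L}{L!}\bigl(Q(t)+O(1/t)\bigr),\qquad D_t(E)=\frac{\e^{r_1t}t^{2L+1}}{(2L+1)!}\bigl(\mathcal Q_t(E)+O(\|E\|/t)\bigr).
\]
Both $Q(t)$ and $\mathcal Q_t$ are bounded in $t$. Multiplying them on the left by $P_{i0}$ isolates the $i$-th term. Hence their norms are at least $\|P_{iL}\|/\|P_{i0}\|$ and $\|P_{iL}\|^2/\|P_{i0}\|$, respectively, and the claim follows.
\end{proof}

\section{Optimality}\label{sharp}

In this section, the norm is the Euclidean one. Both constructions use block diagonal matrices $A=\mathrm{diag}(A_1,A_2,\ldots)$ such that
\begin{equation}\label{sep}
\|A_jX-XA_l\|\geq\|X\|\quad\text{for all $X$ and all $j\neq l$.}
\end{equation}
In this case, an off-diagonal block $E_{jl}$ of $E$ equals $A_jX-XA_l$ for some $X$ with $\|X\|\leq\|E\|$. By (\ref{comm}), the corresponding block of $D_t(E)$ satisfies
\begin{equation}\label{off}
\|D_t(E)_{jl}\|\leq\bigl(\|\e^{tA_j}\|+\|\e^{tA_l}\|\bigr)\|E\|,\qquad j\neq l.
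\end{equation}

\subsection{Can the exponents be lowered?}

They cannot, even if arbitrary powers of $n$ and $T\|A\|$ are allowed.

\begin{theorem}\label{exponents}
Let $C>0$ and $0<\varepsilon<1$.
\begin{itemize}
\item[a)] There exist $n$, $A$ and $y_0$, with $\|A\|\geq1$, such that for $T=1$
\[
\KK(1,y_0)>C(n\|A\|)^C\max\{\onu(1,y_0),\chi\}^{3-\varepsilon}.
\]
\item[b)] There exist $n$ and $A$, with $\|A\|\geq1$, such that
\[
H(1)>C(n\|A\|)^C\max\{\onu(1),\omu(1)\}^{2-\varepsilon}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta:=\varepsilon/4$, and consider the concave Lipschitz functions
\[
u_1(t):=\min\Bigl\{t,\frac{1-\delta}{\delta}(1-t)\Bigr\},\quad u_2(t):=\min\Bigl\{\frac{1-\delta}{\delta}\,t,\,1-t\Bigr\},\quad u_3:=2u_2.
\]
They vanish at $0$ and at $1$, and $u_1(1-\delta)=u_2(\delta)=1-\delta$. For a large integer $p$, let $B_1,B_2,B_3$ be the matrices given by Lemma \ref{realize} of Appendix \ref{appB}. Set
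\[
\omega:=8p^2+1,\quad A_j:=B_j+\ii j\omega I,\quad A:=\mathrm{diag}(A_1,A_2,A_3),\quad y_0:=(e_0,e_0,0).
\]
Since $\|B_j\|\leq4p^2$, condition (\ref{sep}) holds and $\|A\|\geq1$. Both $n$ and $\|A\|$ are $O(p^2)$. Below, the constants in $\lesssim$ and $\gtrsim$ depend only on $\delta$.

Let $v:=\max\{u_1,u_2\}$. For $t\in[0,1]$, we have
\[
\|y(t)\|\gtrsim p^{-1}\e^{pv(t)}\quad\text{and}\quad\|\e^{tA}\|\lesssim\e^{p(1+v(t))},
\]
because $u_3\leq1+u_2$. By (\ref{off}), the off-diagonal blocks of $D_t(E)$ have norm $\lesssim\e^{p(1+v(t))}\|E\|$. The first two diagonal blocks satisfy the same bound. Indeed, use (\ref{D}) and observe that, for $0\leq s\leq t\leq1$,
\[
u_1(s)+u_1(t-s)\leq t\leq1,\qquad u_2(s)+u_2(t-s)\leq1+u_2(t).
\]
The second inequality holds because $u_2$ is linear on $[0,\delta]$, while for $t\geq\delta$ its left-hand side is at most $2-t=1+u_2(t)$. The third diagonal block does not act on $y_0$.

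It follows that $\oK(1,y_0)\lesssim p\e^p$ and $\onu(1,y_0)\lesssim p^3\e^p$. Also $\omu(1,y_0)\lesssim p^3\e^p$, since $\mu(t,y_0)\leq\e^2$ for $t\|A\|\leq1$, and $\mu(t,y_0)\leq\nu(t,y_0)$ otherwise. On the other hand,
\[
\KK(1,y_0)\geq\frac{\|\e^{\delta A_3}\|\|y(1-\delta)\|}{\|y(1)\|}\gtrsim p^{-2}\e^{3(1-\delta)p}.
\]
Since $3(1-\delta)>3-\varepsilon$, point a) holds for large $p$.

For b), take $A=\mathrm{diag}(A_1,A_2)$. The same estimates give $\onu(1),\omu(1)\lesssim p^3\e^p$, whereas
\[
H(1)\geq\frac{\|\e^{\delta A_2}\|\|\e^{(1-\delta)A_1}\|}{\|\e^A\|}\gtrsim p^{-2}\e^{2(1-\delta)p}.\qedhere
\]
\end{proof}

\subsection{Is the conditioning at the final time sufficient?}

It is not. All three problems (\ref{problems}) can be almost perfectly conditioned at the time $T$ while even the midpoint ratio $\|\e^{TA/2}\|^2/\|\e^{TA}\|$ is exponentially large.

\begin{theorem}\label{single}
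For every integer $k\geq1$, there exist a bidiagonal matrix $A$ of order $2k+2$, with $\|A\|=O(k)$, and a vector $y_0$ such that
\[
K(4,y_0)=1,\qquad\mu(4,y_0)\leq\mu(4)\leq\frac32,
\]
and
\[
\KK(4,y_0)^2\geq\frac{\|\e^{2A}\|^2}{\|\e^{4A}\|}\geq\frac{\e^{(4-\pi)k}}{700k^2}.
\]
\end{theorem}

\begin{proof}
Let $\theta\in(0,\pi/2)$ satisfy $\cos\theta=1/\sqrt6$. For $j=-k,\ldots,k$, let $\omega_j:=\pi j+\theta$ if $j$ is even and $\omega_j:=\pi(j+1)-\theta$ if $j$ is odd. These numbers increase with $j$, and $\e^{\ii\omega_j}=\e^{(-1)^j\ii\theta}$. With $S$ the lower shift matrix, set
\[
B:=\ii\,\mathrm{diag}(\omega_{-k},\ldots,\omega_k)+\pi kS.
\]
The Hermitian part of $B$ has norm at most $\pi k$. Hence $\|\e^{sB}\|\leq\e^{\pi k|s|}$ for real $s$, and $\|D^B_{\pm1}(E)\|\leq\e^{\pi k}\|E\|$.

Let $a:=2\cos\theta$ and $q(x):=x^2-ax+1$. Since $B$ has distinct eigenvalues, $q(\e^B)=0$. Since $a^2=2/3$,
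\[
x^4+\frac{10a}{3}x-\frac53+2ax^{-1}=(1+2ax^{-1})q(x)^2.
\]
At $x=\e^{B+\eta E}$, the right-hand side is $O(\eta^2)$ as $\eta\to0$. Therefore
\[
\e^{4B}=-\frac{10a}3\e^B+\frac53I-2a\e^{-B},\qquad D_4^B=-\frac{10a}3D^B_1-2aD^B_{-1}.
\]
With $Z:=7\e^{\pi k}$, we obtain $\|\e^{4B}\|\leq Z$ and $\|D_4^B(E)\|\leq Z\|E\|$.

The lower left entry of $\e^{2B}$ is $(\pi k)^{2k}$ times the divided difference of $\e^{2z}$ at the points $\ii\omega_j$. Subtracting the constant $\cos2\theta$ does not change this divided difference, and it leaves the values $\ii(-1)^j\sin2\theta$. The products $\prod_{l\neq j}(\omega_j-\omega_l)$ also alternate in sign. Thus the entry has modulus
\[
(\pi k)^{2k}\sin2\theta\sum_j\prod_{l\neq j}|\omega_j-\omega_l|^{-1}.
\]
Keep only the term $j=0$. For $r=1,\ldots,k$, the positive numbers $\omega_r-\omega_0$ and $\omega_0-\omega_{-r}$ have sum $2\pi r$, so their product is at most $(\pi r)^2$. Using $\sin2\theta=\sqrt5/3$ and $k!\leq\e\,k^{k+1/2}\e^{-k}$, we get
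\[
\|\e^{2B}\|\geq\frac{\sqrt5}{3}\,\frac{k^{2k}}{(k!)^2}\geq\frac{\e^{2k}}{10k}.
\]

Let $A:=\mathrm{diag}(B,\lambda)$, where $\e^{4\mathrm{Re}\,\lambda}=Z$ and $\mathrm{Im}\,\lambda=\|B\|+1$, and let $y_0$ be the last coordinate vector. Then (\ref{sep}) holds, $\|A\|=O(k)$ and $\|\e^{4A}\|=\|y(4)\|=Z$. For $\|E\|=1$, the diagonal blocks of $D_4(E)$ have norm at most $4Z$. By (\ref{off}), the other two blocks have norm at most $2Z$. Hence $\|D_4(E)\|\leq6Z$, which gives $\mu(4,y_0)\leq\mu(4)\leq3/2$. Finally,
\[
K(2,y(2))^2=\frac{\|\e^{2A}\|^2}{Z}\geq\frac{\e^{(4-\pi)k}}{700k^2}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{concl}

We have compared relative errors committed along the solution of (\ref{ode}) with relative errors in its data. For $T\|A\|\geq1$ and an arbitrary norm, the results are the following.

\begin{itemize}
\item The norm of a solution satisfies the convexity inequality (\ref{threelines}), with a factor controlled by the conditioning of that solution on $[0,T]$. See Theorem \ref{convex}.
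\item Up to factors $T\|A\|$ and absolute constants, $\KK(T,y_0)$ lies between $\onu(T,y_0)$ and its cube, and $H(T)$ lies between $\onu(T)$ and its square. There are also versions independent of $\|A\|$. See Theorems \ref{main} and \ref{hump} and Corollary \ref{steps}.
\item Pseudospectra and the number $K(T,y_0)$ determine $\KK(T,y_0)$ up to fixed powers, polynomial factors in $n$ and a doubling of the time. See Theorem \ref{kreiss}.
\item For a fixed matrix, $\nu(t)$ grows like $t^{L+1}$, where $L+1$ is the largest ascent of a rightmost eigenvalue. See Proposition \ref{order}.
\end{itemize}

Already in the Euclidean norm, the exponents $3$ and $2$ are optimal and the interval cannot be replaced by its endpoint (Theorems \ref{exponents} and \ref{single}). We do not claim that the powers of $n$ and $T\|A\|$, or the exponents in Theorem \ref{kreiss}, are optimal.

\appendix

\section{Two lemmas on exponential polynomials}\label{appA}

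The first lemma is a local form of the estimate behind the Kreiss matrix theorem. It uses the finite rank of a Hankel-type operator, a standard device in systems theory (see \cite{BD}).

\begin{lemma}\label{trace}
Let $g\in L^1(\R)$, $s\in\R$ and $\delta>0$. Suppose that $g(t)=\xi(\e^{tF}x_0)$ on $[s-\delta,s+\delta]$, where $F\in\C^{n\times n}$, $x_0\in\C^n$ and $\xi$ is a linear functional. Then
\[
|g(s)|\leq\frac n\delta\,\sup_{\omega\in\R}|\widehat g(\omega)|.
\]
\end{lemma}

\begin{proof}
Consider the integral operator on $L^2(0,\delta)$ with kernel $g(s+u-v)$. It is a compression of the convolution with a translate of $g$, so its norm is at most $\sup|\widehat g|$. Its kernel equals $\xi(\e^{(s+u)F}\e^{-vF}x_0)$, so its rank is at most $n$ and its trace is $\delta g(s)$. The modulus of the trace does not exceed the rank times the norm.
\end{proof}

The second lemma uses an idea of Hal\'asz from Tur\'an's power sum method (see \cite{Ko}): each prescribed zero is produced by a polynomial whose modulus barely exceeds $1$ on the unit disc.

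\begin{lemma}\label{recurrence}
Let $F\in\C^{n\times n}$ have all its eigenvalues in $\mathrm{Re}\,z\leq0$, let $h>0$, and let $J:=n\lceil n(1+\log n)\rceil$. There exist $a_1,\ldots,a_J\in\C$ such that
\[
I=\sum_{l=1}^Ja_l\e^{-lhF}\quad\text{and}\quad\sum_{l=1}^J|a_l|^2\leq\e^4.
\]
\end{lemma}

\begin{proof}
Let $r:=1-1/n$ and $k:=J/n$. The polynomial
\[
q(w):=\frac{1-w}{1-rw}\bigl(1-(rw)^k\bigr)
\]
has degree at most $k$, and $q(0)=1$, $q(1)=0$. For $|w|\leq1$,
\[
|q(w)|\leq\frac{2}{1+r}(1+r^k)\leq\Bigl(1+\frac1n\Bigr)^2.
\]
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $F$, with multiplicity, and write
\[
\prod_{j=1}^nq(\e^{h\lambda_j}w)=1-\sum_{l=1}^Ja_lw^l.
\]
This polynomial is divisible by the characteristic polynomial of $\e^{-hF}$, so it vanishes at that matrix. Its modulus on the unit circle is at most $\e^2$, and Parseval's identity bounds the coefficients.
\end{proof}

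\section{Exponentials with prescribed norms}\label{appB}

Weighted shifts are the usual way to prescribe the norms of matrix powers (see, e.g., \cite{Ra}). We need a continuous-time version with control of the order and the norm of the matrix. The norm is the Euclidean one, and $e_0,e_1,\ldots$ are the coordinate vectors.

\begin{lemma}\label{realize}
Let $u:[0,\infty)\to\R$ be concave and $\ell$-Lipschitz, with $u(0)=0$. For every positive integer $p\geq\ell$, there exists a matrix $B$ of order $3p^2+1$ such that $\|B\|\leq4p^2$ and
\[
\frac{3\e^{-2\ell}}{8p}\,\e^{pu(t)}\leq\|\e^{tB}e_0\|\leq\|\e^{tB}\|\leq2\e^{\ell^2}\e^{pu(t)},\qquad0\leq t\leq1.
\]
\end{lemma}

\begin{proof}
Let $S$ be the lower shift matrix, let $W:=\mathrm{diag}(\e^{pu(j/p^2)})_{j=0}^{3p^2}$, and set $B:=p^2(WSW^{-1}-I)$. The function $u$ is subadditive, so
\[
\|WS^lW^{-1}\|\leq\e^{pu(l/p^2)},\qquad l=0,1,\ldots
\]
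In particular, $\|B\|\leq p^2(\e+1)\leq4p^2$.

If $X$ is a Poisson random variable with mean $p^2t$, then $\e^{tB}=\mathbb E\,[WS^XW^{-1}]$, and
\[
|pu(X/p^2)-pu(t)|\leq\frac{\ell}{p}\,|X-p^2t|.
\]
For $\theta=\pm\ell/p$, we have
\[
\mathbb E\,\e^{\theta(X-p^2t)}=\exp\bigl(p^2t(\e^\theta-1-\theta)\bigr)\leq\e^{\ell^2}.
\]
This gives the upper bound.

The entries of $\e^{tB}e_0$ are $\mathbb P(X=l)\,\e^{pu(l/p^2)}$, $0\leq l\leq3p^2$. By Chebyshev's inequality, $|X-p^2t|\leq2p$ with probability at least $3/4$, and in that case $X\leq3p^2$. Hence the sum of the entries is at least $\frac34\e^{-2\ell}\e^{pu(t)}$. Dividing by $\sqrt{3p^2+1}\leq2p$ gives the lower bound.
\end{proof}

\end{document}
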